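\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lo}{\mathrm L_n^{\mathrm{obs}}}
\newenvironment{proof}{\noindent\textsc{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{Limit distribution of the baseline estimator in the Cox model for interval censored data with arbitrarily many cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cox model for interval censored data can be fitted with a piecewise constant baseline hazard on a very large set of cuts. The pointwise limit distribution of the resulting cumulative hazard is derived, for every sufficiently fine grid and for the non-parametric maximum likelihood estimator. The number of visits is random and consecutive visits need not be separated. Covariates and follow-up are bounded, the hazard and the visit densities are piecewise Lipschitz and satisfy positivity conditions, and finitely many time points are excluded. The limit is Chernoff's distribution. The rate is $(n\log n)^{1/3}$ where the density of two consecutive visits is positive on the diagonal and $n^{1/3}$ elsewhere. In both situations the likelihood ratio statistic for a survival probability has the same parameter-free limit, which yields confidence sets that require no selection of cuts. Without covariates, the result proves the conjecture of Groeneboom and Wellner (1992) on non-separated case 2 interval censoring under these regularity conditions.

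\noindent\textbf{Keywords}: Chernoff distribution; Cox model; Interval censoring; Likelihood ratio; Maximum principle; Piecewise constant hazard.
\end{abstract}

\section{Introduction}

When patients are only seen at intermittent visits, the time of an event is known up to the two visits that surround it. One of the main outputs of such a study is the probability of remaining free of the event at a given time, together with a confidence interval. In the dental study of Bouaziz, Lauridsen and Nuel~\cite{bln}, for example, the clinical findings are expressed as risks of ankylosis at $100$ and $500$ days. In a Cox model these probabilities depend on the baseline hazard, and their sampling distribution is much less understood than that of the regression coefficients.

Without covariates, the non-parametric maximum likelihood estimator (NPMLE) goes back to~\cite{turnbull}. With one visit per patient it converges at rate $n^{1/3}$ to Chernoff's distribution~\cite{gw}, and the likelihood ratio statistic has a parameter-free limit~\cite{bw}; see~\cite{huang,bbg} for regression models with one visit. With two visits the estimator is no longer explicit. Its limit was obtained in~\cite{g96} when the time between the visits is bounded away from zero. When the visits can be arbitrarily close, Groeneboom and Wellner~\cite{gw} conjectured a Chernoff limit at the faster rate $(n\log n)^{1/3}$. They proved it for a ``toy'' estimator, which makes one step of an iterative algorithm from the true distribution. This rate is attained by a histogram-type estimator~\cite{birge}, and smooth functionals of the NPMLE are efficient~\cite{gg}. To our knowledge the conjecture itself has remained open; see~\cite{gk,g13} for accounts of it. In regression models with several visits, asymptotic normality of the coefficients is known~\cite{hw,zml}, but these works give no limit distribution for the baseline. The likelihood ratio intervals of~\cite{sb} avoid the difficulty through a pseudo-likelihood that ignores the dependence between the visits of a patient.

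The missing limit distribution is the stated motivation of~\cite{bln}. These authors take a piecewise constant baseline and give an EM algorithm that remains feasible for an arbitrarily large set of cuts. They then reduce this set by the adaptive ridge and build likelihood ratio intervals. Their theory assumes that the grid is fixed and that the true hazard is a step function on it. This leaves open what the estimator does on the large grids that the algorithm makes accessible, and whether its likelihood ratio can be used directly. Moreover, the visits in their simulation design are not separated, so the question contains the conjecture above.

The present work answers this question for fine grids, under the regularity conditions (A1)--(A3) below and outside a finite set of time points. Once the mesh is of smaller order than the estimation error, the cumulative baseline hazard has an explicit Chernoff limit, which is also that of the NPMLE. Separated and non-separated visits are both covered, and the number of visits is random. The rate depends on the visit process, but the limit of the likelihood ratio statistic does not: it is the distribution found in~\cite{bw} for one visit and no covariates.

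The difficulty is that the likelihood ties the error at one time to the errors at all other times. For non-separated visits these off-diagonal terms have, to first order, the same total weight as the diagonal term, so they cannot be bounded in absolute value. We first get a locally uniform bound from a maximum principle, using perturbations to which each very short interval contributes a bounded amount. We then show that local averages of the error are of smaller order than the error itself, which makes the off-diagonal terms cancel. The idea of treating these terms as smooth functionals is due to~\cite{g96}. Here it has to be carried out down to scales that exceed $n^{-1/3}$ only by a power of $\log n$.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimators. The theorems are stated in Section~\ref{sec:res} and applied to two visit processes in Section~\ref{sec:ex}. All proofs are in the Supplementary Material.

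\section{A Cox model for interval censored data with a random number of visits}\label{sec:model}

Let $T$ be the event time and $Z$ a column vector of covariates, possibly absent. We assume that
\begin{align*}
S(t\mid Z)=\exp\big(-\Lambda(t)e^{\beta Z}\big),
\end{align*}
where $\beta$ is a row vector and $\Lambda$ is the cumulative baseline hazard. True values carry a star, $\lambda^*$ is the derivative of $\Lambda^*$ and $f^*(t\mid Z)$ is the conditional density of $T$.

Each individual has a finite, non-zero number of visits in $(0,\tau]$. The variable $L$ is the last visit before $T$, or $0$ if there is none. The variable $R$ is the first visit after $T$, or $\infty$ if there is none. We observe $n$ independent copies of $(L,R,Z)$. Given $Z=z$, let $a_0(u\mid z)$ be the density of the first visit and $a_\infty(u\mid z)$ that of the last visit. Let $a(u,v\mid z)\,du\,dv$ be the expected number of pairs of consecutive visits in $du\times dv$, for $u<v$, and extend $a$ by symmetry. With exactly two visits, $a$ is their joint density and $a_0,a_\infty$ are its marginals. We use the following assumptions.
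\begin{itemize}
\item[(A1)] The visits are independent of $T$ given $Z$. The vector $Z$ is bounded and has a non-singular covariance matrix. The parameter $\beta$ ranges over a compact set that contains $\beta^*$ in its interior.
\item[(A2)] On $[0,\tau]$, $\lambda^*$ is piecewise Lipschitz and bounded away from zero.
\item[(A3)] The functions $a_0,a_\infty,a$ are bounded and $a_0+a_\infty$ is bounded away from zero on $[0,\tau]$. The first two are piecewise Lipschitz, and $a$ is Lipschitz on each cell of a finite partition of $\{0\le u\le v\le\tau\}$ into polygons. The pieces and the constants do not depend on $z$.
\end{itemize}
``Piecewise'' always refers to finitely many pieces. Let $\mathcal E$ be the finite set made of $0$, $\tau$, the end points of the pieces and the coordinates of the vertices of the polygons. We fix a time $t_0\in(0,\tau)\setminus\mathcal E$.

\section{Estimation procedure with a fine grid of cuts}\label{sec:est}

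With the convention $S(\infty\mid Z)=0$, the observed likelihood is
\begin{align*}
\Lo(\beta,\Lambda)=\prod_{i=1}^n\big(S(L_i\mid Z_i)-S(R_i\mid Z_i)\big).
\end{align*}
Take deterministic cuts $0=c_0<c_1<\dots<c_K=\tau$, depending on $n$, with mesh $\mu_n=\max_k(c_k-c_{k-1})$. They need not be equally spaced and $K$ has no upper bound. The estimator $(\hat\beta,\hat\Lambda)$ is any maximiser of $\Lo$ among baseline hazards that are constant between cuts, with values in $[0,\infty]$. This is the unpenalised estimator of~\cite[Section 3]{bln}. The NPMLE maximises over all non-decreasing $\Lambda$ with $\Lambda(0)=0$. We regard it as the case $\mu_n=0$, in which every point is a cut.

If $t_0$ is a cut, the likelihood ratio statistic for the hypothesis $\Lambda(t_0)=x$ is
\begin{align*}
\mathrm{LR}_n(x)=2\log\Lo(\hat\beta,\hat\Lambda)-2\log\max_{\beta,\ \Lambda(t_0)=x}\Lo(\beta,\Lambda),
\end{align*}
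where both fits use the same grid.

\section{Asymptotic results}\label{sec:res}

Let $W$ be a two-sided standard Brownian motion. The maximiser $\mathbb C$ of $W(x)-x^2$ has Chernoff's distribution. Let $g$ be the slope of the greatest convex minorant of $X(x)=W(x)+x^2/2$. Let $g^0$ be obtained by taking this minorant separately on the two half-lines, and replacing the slope by its minimum with $0$ on the left and by its maximum with $0$ on the right. The functions $g$ and $g^0$ agree outside a bounded random interval, and
\begin{align*}
\mathbb D=\int\big(g(x)^2-g^0(x)^2\big)dx
\end{align*}
has the distribution introduced in~\cite{bw}. The rate of convergence is governed by
\begin{align*}
A=\E\big[a(t_0,t_0\mid Z)f^*(t_0\mid Z)\big].
\end{align*}
Set $s_n=(n\log n)^{1/3}$ if $A>0$ and $s_n=n^{1/3}$ if $A=0$. In the latter case the following quantity is finite and positive:
\begin{align*}
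I=\E\left[e^{2\beta^*Z}\left(\frac{a_0(t_0\mid Z)S^*(t_0\mid Z)}{1-S^*(t_0\mid Z)}+\int_0^\tau\frac{a(t_0,v\mid Z)S^*(t_0\mid Z)S^*(v\mid Z)}{|S^*(t_0\mid Z)-S^*(v\mid Z)|}dv\right)\right].
\end{align*}

\begin{thm}\label{th:cox}
Assume (A1)--(A3), $t_0\in(0,\tau)\setminus\mathcal E$ and $s_n\mu_n\to0$. The following limits hold in distribution.
\begin{enumerate}
\item If $A>0$, then $(n\log n)^{1/3}\big(\hat\Lambda(t_0)-\Lambda^*(t_0)\big)\to\lambda^*(t_0)(6/A)^{1/3}\,\mathbb C$.
\item If $A=0$, then $n^{1/3}\big(\hat\Lambda(t_0)-\Lambda^*(t_0)\big)\to(4\lambda^*(t_0)/I)^{1/3}\,\mathbb C$.
\item In both cases, if $t_0$ is a cut, then $\mathrm{LR}_n(\Lambda^*(t_0))\to\mathbb D$.
\end{enumerate}
\end{thm}

The proof also gives $s_n(\hat\beta-\beta^*)\to0$ in probability. Hence $s_n(\hat S(t_0\mid z)-S^*(t_0\mid z))$ converges to the limit in 1.\ or 2.\ multiplied by $-e^{\beta^*z}S^*(t_0\mid z)$.

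By 3., the set $\{x:\mathrm{LR}_n(x)\le q\}$ has asymptotic coverage $\mathbb P[\mathbb D\le q]$ at every continuity point $q$. The tabulated $95\%$ quantile of $\mathbb D$ is about $2.3$, compared with $3.84$ for the chi-squared calibration with fixed cuts. Nothing about the visit process has to be estimated, and the user need not know whether $A$ vanishes. Replacing $Z$ by $Z-z$ gives a confidence set for $S(t_0\mid z)$.

The classical formulation of the problem has no covariates and lets the distribution function reach $1$ at $\tau$, which (A2) excludes. This situation is covered by the same proof.

\begin{thm}\label{th:gw}
Let $T$ have a distribution function $F^*$ supported on $[0,\tau]$, with a density $f^*$ that is piecewise Lipschitz and bounded away from zero. Assume that the visits are independent of $T$ and satisfy (A3), and let $t_0\in(0,\tau)\setminus\mathcal E$. The following limits hold in distribution for the NPMLE $\hat F$.
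\begin{enumerate}
\item If $a(t_0,t_0)>0$, then
\begin{align*}
(n\log n)^{1/3}\big(\hat F(t_0)-F^*(t_0)\big)\to\left(\frac{3f^*(t_0)^2}{4a(t_0,t_0)}\right)^{1/3}2\,\mathbb C.
\end{align*}
\item If $a(t_0,t_0)=0$, then $n^{1/3}(\hat F(t_0)-F^*(t_0))\to(4f^*(t_0)/I)^{1/3}\mathbb C$, where now
\begin{align*}
I=\frac{a_0(t_0)}{F^*(t_0)}+\frac{a_\infty(t_0)}{1-F^*(t_0)}+\int_0^\tau\frac{a(t_0,v)}{|F^*(v)-F^*(t_0)|}dv.
\end{align*}
\item In both cases the likelihood ratio statistic for $F(t_0)=F^*(t_0)$ converges to $\mathbb D$.
\end{enumerate}
\end{thm}

With two visits, statement 1.\ is the limit conjectured in~\cite{gw}, constant included. Our assumptions are global, and we do not claim the result under conditions at $t_0$ alone. With two separated visits, statement 2.\ is the known limit of~\cite{g96}.

\section{Two examples of visit processes}\label{sec:ex}

In Scenario S1 of~\cite{bln}, the first visit is uniform on $[0,60]$ and the second follows after a delay that is uniform on $[0,120]$. Take the step hazard of their Model M1 and stop follow-up at some $\tau\in(60,180)$. Then (A1)--(A3) hold. For $t_0\notin\mathcal E$ we find $A=\E[f^*(t_0\mid Z)]/7200$ if $t_0<60$ and $A=0$ if $t_0>60$. The same fitted curve therefore converges at rate $(n\log n)^{1/3}$ before time $60$ and at rate $n^{1/3}$ after it, while a single critical value serves on both sides.

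Suppose next that the visits form a Poisson process of rate $\varrho$, conditioned to have a point in $[0,\tau]$. Then $a(u,v)=\varrho^2e^{-\varrho|v-u|}/(1-e^{-\varrho\tau})$, assumption (A3) holds and $A>0$ at every time. Visits made completely at random thus fall under statement 1., a case that any separation assumption rules out.

\section{Conclusion}

Under (A1)--(A3), a piecewise constant baseline on a fine enough grid supports pointwise inference on survival probabilities without any selection of cuts. The limit distribution is that of the NPMLE, and the likelihood ratio is asymptotically pivotal whether or not the visits are separated.

Several questions are not treated here. We say nothing about coarser grids, about the penalised fit, about exact observations or about a cure fraction. When $A>0$, some of the neglected terms are smaller than the main one only by logarithmic factors, so the approximation may be slow to take effect. Its accuracy in moderate samples remains to be studied.

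\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Notation, score and information}

The two theorems are proved together. In Model C (Theorem~\ref{th:cox}) put $\Phi=\Lambda$, $\Phi(\infty)=\infty$ and $\zeta=e^{\beta Z}$. In Model F (Theorem~\ref{th:gw}) put $\Phi=F$, $\Phi(\infty)=1$ and $\zeta=0$, and omit all terms in $\beta$. Until Section~\ref{sec:final}, $(\hat\beta,\hat\Phi)$ denotes either the free maximiser or the maximiser under the constraint $\Phi(t_0)=\Phi^*(t_0)$. Set
\begin{gather*}
\eps=n^{-1/3},\qquad m=\log n,\qquad\varphi=(\Phi^*)'(t_0),\qquad M_0=\Phi^*(\tau)+1,\\
b=\hat\beta-\beta^*,\qquad h=\min(\hat\Phi,M_0)-\Phi^*,\qquad e=(b,h).
\end{gather*}
We may assume $\mu_n\le\eps$. Constants $c,C$ may change from line to line, and $x\lesssim y$ means $x\le Cm^Cy$. Bounds on random quantities hold on events whose probability tends to one. Let $\Omega_\rho$ be the set of points of $[0,\tau]$ at distance more than $\rho$ from $\mathcal E$, and let $\rho_0=\mathrm{dist}(t_0,\mathcal E)/8$. The function $h$ and all perturbations vanish at $0$ and outside $[0,\tau]$, including at $\infty$. To \emph{interpolate} a function is to replace it by the linear interpolant of its values at the cuts.

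Write $\Delta w=w(R)-w(L)$ and $\alpha(x,\zeta)=\zeta/(e^{\zeta x}-1)$, with $\alpha(x,0)=1/x$. The function $\alpha$ decreases in $x$, is at most $1/x$, and has a bounded derivative in $\zeta$. The derivative of the log-likelihood at the estimator in a direction $w$ for $\Phi$ is
\begin{align}\label{eq:U}
U(w)=\sum_{i=1}^n\big\{\alpha(\Delta_i\hat\Phi,\hat\zeta_i)\Delta_iw-\hat\zeta_iw(L_i)\big\}=\sum_xw(x)\hat\xi.
\end{align}
The last sum runs over the endpoints $x\in(0,\tau]$ of the observed intervals, with $\hat\xi=\alpha$ at a right endpoint and $\hat\xi=-\alpha-\hat\zeta$ at a left endpoint. In such sums, $y$ is the other endpoint, $\xi^*$ is the weight at the true parameter, and
\begin{align*}
\ell=\min(\Delta\Phi^*,1),\qquad q=-\partial_x\alpha(\Delta\Phi^*,\zeta^*)\le C\ell^{-2}.
\end{align*}
The true probability $p^*=S^*(L\mid Z)-S^*(R\mid Z)$ lies between $c\ell$ and $C\ell$. Hence intervals with $0<L<R\le\tau$ have intensity at most $Cn\ell\,dx\,d\ell$. The others have intensity at most $Cn\,dx$ and satisfy $\ell\ge c\min(x,\tau-x)$. All means and variances below are computed from these two facts. If $\hat\Phi(x)\le M_0$ and $\Delta\hat\Phi\ge c\ell$, Taylor's formula gives
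\begin{align}\label{eq:taylor}
\big|\hat\xi-\xi^*+q\,(h(x)-h(y))\big|\le C\ell^{-3}\big(h(x)^2+h(y)^2\big)+C|b|.
\end{align}
This includes the case $\hat\Phi(y)>M_0$ with $y\le\tau$, because then $h(y)\ge1$.

Let $\omega=\zeta^*S^*$ in Model C and $\omega=1$ in Model F, so that $p^*|\xi^*|=\omega(x\mid Z)$. The intensity of visits at $u$ equals both $a_0(u)+\int_0^ua(u,v)dv$ and $a_\infty(u)+\int_u^\tau a(u,v)dv$. The weights $\xi^*$ are therefore centred. Near $t_0$ the functions $a$ and $(\Phi^*)'$ are Lipschitz, so the short intervals on the two sides of $x$ also cancel to first order. For small $\ell_0$ and an interval $J$ within distance $5\rho_0$ of $t_0$, this gives
\begin{align}\label{eq:mean}
\E\sum_{x\in J,\ \ell>\ell_0}\xi^*=O(n|J|\ell_0^2).
\end{align}

Minus the expected Hessian of the log-likelihood of one observation is the bilinear form
\begin{align*}
Q\big((b,h),(b',\psi)\big)&=Q_0(h,\psi)+\int(b\psi+b'h)\chi+b\,\Sigma\,b'^t,\\
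Q_0(h,\psi)&=\int\kappa h\psi+\iint_{u<v}k(u,v)(h(v)-h(u))(\psi(v)-\psi(u))\,du\,dv.
\end{align*}
Here $k(u,v)=\E[a\,p^*q]=\E[a\,\omega(u\mid Z)\omega(v\mid Z)/p^*]$. The function $\kappa(u)\ge0$ is the sum of the analogous terms for $(0,u]$ and $(u,\infty)$, with $a_0$ and $a_\infty$ in place of $a$. The vector $\chi$ is bounded and is Lipschitz between points of $\mathcal E$. We identify $\psi$ with $(0,\psi)$. We have $Q_0(h,\psi)=\int h\,\mathcal L\psi$, where
\begin{align*}
\mathcal L\psi(u)=\kappa(u)\psi(u)+\int_0^\tau k(u,v)(\psi(u)-\psi(v))dv.
\end{align*}
With $\mathrm{TV}$ denoting total variation, (A3) implies, for all small $d$,
\begin{align}\label{eq:k}
k(u,v)\le\frac C{|u-v|},\qquad\mathrm{TV}\big(k(u,\cdot)\one_{|\cdot-u|>d}\big)\le\frac Cd,\qquad\kappa(u)+\int_{|v-u|>d}k(u,v)dv\ge c.
\end{align}
The last bound holds because the intensity of visits is at least $\max(a_0,a_\infty)$ and $a$ is bounded. If $\psi$ is Lipschitz with compact support in $(0,\tau)$, then $Q((b,\psi),(b,\psi))$ is a Fisher information. Keeping only left-censored and right-censored observations, we get
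\begin{align}\label{eq:coer}
Q\big((b,\psi),(b,\psi)\big)\ge c\int_0^\tau\E(\psi+\Phi^*bZ)^2\ge c\big(|b|^2+\|\psi\|_2^2\big).
\end{align}

Let $\mathbb G f=\sum_if(L_i,R_i,Z_i)-n\E f$. For an interval $B$, let $\|\psi\|_B=\sup_B|\psi|+\mathrm{TV}_B(\psi)$.

\begin{lem}\label{lem:emp}
Fix finitely many functions of one observation. Let $f$ be any one of them multiplied by the indicator that each of $L$, $R$, $\ell$ lies in some interval. Uniformly in these intervals,
\begin{align*}
|\mathbb Gf|\le C\big(\sqrt{nm\E f^2}+m\|f\|_\infty\big).
\end{align*}
If $f$ vanishes unless $R\in B$, the same bound multiplied by $\|\psi\|_B$ holds for $\mathbb G(f\psi(R))$, simultaneously for all $\psi$. The same is true with $L$ in place of $R$.
\end{lem}

\begin{proof}
For each of the three variables choose $O(n)$ points such that the gaps between them have probability at most $1/n$. Apply Bernstein's inequality and a union bound to the boxes with these end points. Any other box exceeds one of them by at most six gaps, each of which holds at most $Cm$ observations. The second statement follows by integration by parts.
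\end{proof}

In particular, $\sum f\le2n\E f+Cm\|f\|_\infty$ when $f\ge0$. We use this to bound counts and sums of powers of $\ell$ without further mention.

\section{A preliminary rate}

\begin{lem}\label{lem:pre}
We have $|b|+\|h\|_2\le C\eps m$ and $\sum_xh(x)^2\lesssim n\eps^2$. On $[\eps^{1/3},\tau-\eps^{1/3}]$ we have $|h|\le H_0=C(\eps m)^{2/3}$. For a partition of $[0,\tau]$ into blocks $B$ of length at least $\eps m$, we have $\sum_B\|h\|_B\le C$.
\end{lem}

\begin{proof}
We use~\cite[Theorem 1]{ws}. Let a class of densities have Hellinger bracketing entropy $\mathcal H$, and suppose that $\int_{s^2/2^8}^{\sqrt2s}\mathcal H^{1/2}(u/c_3)du\le c_4\sqrt ns^2$. Then, outside an event of probability $4e^{-c_2ns^2}$, every member at distance at least $s$ from the truth has likelihood ratio below $e^{-c_1ns^2}$. The $c_j$ are absolute constants.

Apply this to the densities $(p+p^*)/2$, where $p=S(L\mid Z)-S(R\mid Z)$. The function $S$ is Lipschitz in $\beta$ and in a bounded monotone function of time, namely $e^{-c\Lambda}$ for a small $c$, or $F$. A bracket of width $\psi$ for this function gives a squared Hellinger width of at most
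\begin{align*}
C\int_0^\tau\psi(t)^2\Big(m+\frac1{t+n^{-2}}+\frac1{\tau-t+n^{-2}}\Big)dt+Cn^{-2}.
\end{align*}
The weight has mass at most $Cm$. Bounded monotone functions have bracketing entropy at most $C/u$ in $L^2$ of any probability measure~\cite[Theorem 2.7.5]{vw}. So $\mathcal H(u)\le C\sqrt m/u$ for $u\ge C/n$, and $s=\eps m$ is allowed.

The interpolant of $\Phi^*$ is feasible. Together with $\beta^*$, it gives a bounded log-likelihood ratio whose mean and second moment are $O(\eps^2m)$. The log-likelihood ratio of $\hat p$ is thus at least $-O_{\mathbb P}(n\eps^2m)$, and by concavity so is that of $(\hat p+p^*)/2$. Hence $\hat p$ is within Hellinger distance $C\eps m$ of $p^*$. As $a_0+a_\infty\ge c$, we obtain $\E_Z\int_0^\tau(\hat S-S^*)^2\le C(\eps m)^2$. In Model C, on $[\tau/2,\tau]$,
\begin{align*}
\min\big(1,|\log\hat\Lambda-\log\Lambda^*+bZ|\big)\le C|\hat S-S^*|.
\end{align*}
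Comparing two independent copies of $Z$ gives $|b|\le C\eps m$. The bound on $\|h\|_2$ follows.

If $h(t)>s$, monotonicity gives $h>s/2$ on $[t,t+cs]\cap[0,\tau]$, and symmetrically for negative values. This proves the bound $H_0$. It also shows that $\{|h|>s\}$ is covered by intervals on which $|h|>s/2$, with overlap at most two, and all but two of which have length at least $cs$. For $s\ge\eps$ they contain at most $Cn|\{|h|>s/2\}|+Cm$ endpoints. Integration against $s\,ds$ bounds $\sum h(x)^2$. Finally, $\sum_B\|h\|_B\le\|h\|_1/(\eps m)+2\mathrm{TV}(h)\le C$.
\end{proof}

\section{A maximum principle}\label{sec:max}

For a point $t_1$ and $\eta>0$, let $w$ be the interpolant of
\begin{align}\label{eq:w}
t\mapsto\min\big\{(\hat\Phi(t)-\hat\Phi(t_1)+\eta)_+,\eta\big\}\one_{t<t_1+\eta}.
\end{align}
Let $J$ be its support and $J_0$ the first grid cell of $J$, which is empty for the NPMLE. The function $w$ is unimodal and equals $\eta$ on $[t_1+\mu_n,t_1+\eta-\mu_n)$. On $J\setminus J_0$ we have $\hat\Phi\ge\hat\Phi(t_1)-\eta$. The essential property is that $\hat\Phi-w$ is non-decreasing. Thus $\Delta w\le\Delta\hat\Phi$, and \emph{each observation contributes at most $1$ to $U(w)$}, however short its interval. In our applications $h>0$ at all cuts where $w>0$. Then $\hat\Phi-w$ is feasible, also under the constraint, and $U(w)\ge0$.

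Negative errors are handled by the mirror image $\min\{(\hat\Phi(t_1)+\eta-\hat\Phi(t))_+,\eta\}\one_{t\ge t_1-\eta}$, which is added to $\hat\Phi$. Then $U(w)\le0$ and each observation contributes at least $-1-C\eta$. The two cases are otherwise the same, with left and right exchanged, and we only write the first.

\begin{lem}\label{lem:sup}
For $|t-t_0|\le3\rho_0$ we have $|h(t)|\le H_1=C\eps m^4$.
\end{lem}

\begin{proof}
Let $\eta=\eps m^2$ and $D(t)=(4\rho_0-|t-t_0|)_+$. Suppose that $\sup D|h|>\eps m^4$, and choose $t_1$ attaining the supremum up to a factor $1-\eta$. Write $D=D(t_1)$ and $H=h(t_1)>0$. Then $H\ge c\eps m^4$. Since $H\le H_0$, we have $D\ge\eps^{1/3}$ and $H/D\to0$. Moreover,
\begin{align}\label{eq:near}
|h(v)|\le H(1+2|v-t_1|/D)+C\eta\qquad\text{for }|v-t_1|\le D/2.
\end{align}
Take $w$ from~\eqref{eq:w}. By~\eqref{eq:near}, $J$ lies within distance $C\eta$ of $t_1$, $|h|\le2H$ on $J$, and $h\ge H-C\eta$ on $J\setminus J_0$. Let $C_1$ be a large constant and $\sigma$ a small one. We split the observations with an endpoint in $J$ into three groups.

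\emph{Case $\ell\le C_1\eta$.} There are at most $Cn\eta^3$ such observations, and each contributes at most $1$.

All other observations have exactly one endpoint in $J$. By~\eqref{eq:mean} and Lemma~\ref{lem:emp}, their sum $\sum w(x)\xi^*$ is at most $Cn\eta^3$. It remains to bound $\sum w(x)(\hat\xi-\xi^*)$. The terms $C|b|$ contribute at most $Cn\eta^3$ and are omitted below.

\emph{Case $C_1\eta<\ell\le\sigma D$.} If $x\notin J_0$, then $h(x)-h(y)\ge-C(\eta+H\ell/D)\ge-\ell/2$. Monotonicity of $\alpha$ gives
\begin{align*}
\hat\xi-\xi^*\le C(\eta+H\ell/D)\ell^{-2}.
\end{align*}
These terms contribute at most $Cn\eta^2(\eta m+\sigma H+o(H))$.

If $x\in J_0$, we claim that $w(x)(\hat\xi-\xi^*)\le C\eta H\ell^{-2}$. For $\ell\ge10H$ this follows from $|\Delta h|\le5H$. For $\ell<10H$ it suffices to show that $w(x)\hat\xi\le C\eta/\ell$. At a left endpoint, $\hat\xi\le0$. At a right endpoint, let $c'$ be the right end of $J_0$. Both $w$ and $\hat\Phi$ are linear on $J_0$ and $w$ vanishes at its left end, so
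\begin{align*}
w(x)\hat\xi\le\frac{w(x)}{\hat\Phi(x)-\hat\Phi(y)}\le\frac{w(c')}{\hat\Phi(c')-\hat\Phi(y)}\le\frac{C\eta}\ell.
\end{align*}
This proves the claim. The total from $J_0$ is at most $C\eta H(n\mu_nm+m\eta^{-2})=o(n\eta^2H)$.

\emph{Case $\ell>\sigma D$.} The bound $H_0$ and monotonicity give $\Delta\hat\Phi\ge c\ell$ and $|h(y)|\le C\ell$. By~\eqref{eq:taylor},
\begin{align*}
\hat\xi-\xi^*\le-qh(x)+CH^2\ell^{-3}+C|h(y)|\ell^{-2}.
\end{align*}
By~\eqref{eq:k} and the bound just used for $J_0$, the first term contributes at most $-cn\eta^2H$, with $c$ independent of $\sigma$. The second contributes $o(n\eta^2H)$. For the third, apply Lemma~\ref{lem:emp} on blocks of length about $\eta$ for $y$, and then Lemma~\ref{lem:pre}:
\begin{align*}
\sum_{x\in J,\ \ell>\sigma D}\frac{|h(y)|}{\ell^2}\le C_\sigma\Big(\frac{n\eta\|h\|_2}{\sqrt D}+\frac{\eta\sqrt{nm}}{D^{3/2}}+\frac m{D^2}\Big)\le C_\sigma\frac{n\eta\,\eps m}D.
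\end{align*}

Dividing $U(w)\ge0$ by $n\eta^2$ now gives $cH\le C\eta m+C\sigma H+o(H)+C_\sigma\eps m/D$. For small $\sigma$ this yields $HD\le C\eps m^3$, a contradiction.
\end{proof}

\section{The linearised score equations}

\begin{lem}\label{lem:lin}
Let $\eps m\le H\le H_0$ and $\eps^{1/4}\le\rho\le\rho_0$. Let $J=(s,t]$ with $s,t\in\Omega_\rho$ and $|J|\ge CH$. Suppose that $|h|\le H$ within distance $\rho/2$ of $s$, $t$ and $t_0$. Then, uniformly in these choices,
\begin{align*}
|Q(e,\one_J)|\lesssim\rho^{-C}\big(H^2+\sqrt{|J|/n}\big).
\end{align*}
In Model C we also have $|Q(e,(b',0))|\lesssim n^{-1/2}|b'|$ for all $b'$.
\end{lem}

\begin{proof}
Powers of $\rho$ are absorbed in $\lesssim$ during this proof. Note that $nH^3\ge1$. Let $w_t$ be the interpolant of $\min\{(\hat\Phi-\hat\Phi(t))_+/H,1\}$, and let $w=w_s-w_t$. Then $|\Delta w|\le\Delta\hat\Phi/H$. Also, $w$ is an average of indicators of intervals $J'$ whose ends are within $CH$ of $s$ and $t$. We first show that
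\begin{align}\label{eq:UQ}
|U(w)+nQ(e,\one_J)|\lesssim nH^2+\sqrt{n|J|}.
\end{align}
There are $\lesssim nH^3$ observations with $\ell\le4H$ and $\Delta w\ne0$. Each has $\alpha|\Delta w|\le1/H$, so these terms may be deleted from~\eqref{eq:U}. The remaining expression is linear in $w$, and it is enough to treat $w=\one_{J'}$.

An observation with $\Delta\one_{J'}\ne0$ covers an end of $J'$. Either both its endpoints lie in the neighbourhood of that end where $|h|\le H$, and then $\Delta\hat\Phi\ge\ell/2$, or both $\ell$ and $\Delta\hat\Phi$ exceed $c\rho$. Expand in $(b,h)$ to first order.

Short intervals covering a given point have intensity at most $Cn\ell^2d\ell$. The remainders of the first kind therefore add up to $C\sum H^2\ell^{-3}\lesssim nH^2$. All other remainders are $\lesssim\sum_xh(x)^2+n|b|^2\lesssim nH^2$.

The term of order zero has mean $O(nH^2)$, which comes from the deleted terms. Its fluctuation is $\lesssim\sqrt{n|J|}+1/H$.

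The linear term has mean $-nQ(e,\one_{J'})+O(nH^2)$, with $e$ held fixed in the expectation. Its part in $b$ has fluctuation $\lesssim\sqrt n|b|$. For its parts $\sum qh(R)$ and $\sum qh(L)$, cut $[0,\tau]$ into blocks $B$ of length between $H$ and $2H$. Let $d_B$ be $H$ plus the distance from $B$ to the covered end of $J'$. Lemma~\ref{lem:emp} bounds the fluctuation, in the sense of $\lesssim$, by
\begin{align*}
\sum_B\|h\|_B\big(\sqrt{nH}/d_B+d_B^{-2}\big)\lesssim\sqrt{nH}+1/H\lesssim nH^2.
\end{align*}
Here we used $\|h\|_B\le CH$ when $d_B\le\rho/4$, and $\sum_B\|h\|_B\le C$ for the other blocks.

By~\eqref{eq:k}, $|Q(e,\one_{J''})|\lesssim H^2$ for any interval $J''$ within distance $CH$ of $s$, $t$ or $t_0$. We may thus replace $J'$ by $J$, and~\eqref{eq:UQ} follows.

For the free estimator, small multiples of both $w$ and $-w$ are feasible perturbations, so $U(w)=0$. For the constrained estimator, put $w^0=w_{t_0-CH}-w_{t_0+CH}$, so that $w^0(t_0)=1$. Then $U(w)=w(t_0)U(w^0)$, and~\eqref{eq:UQ} applied to $w^0$ gives $|U(w^0)|\lesssim nH^2$. This proves the first statement.

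Since $\hat\beta$ is interior, it solves
\begin{align*}
\sum_iZ_i\big\{-\hat\zeta_i\hat\Phi(L_i)+\Delta_i\hat\Phi\,\alpha(\Delta_i\hat\Phi,\hat\zeta_i)\big\}=0,
\end{align*}
where the second term lies in $[0,1]$ and vanishes if $\Delta_i\hat\Phi=\infty$. Now let $w$ interpolate $(\hat\Phi-M_0)_+$. We have $h\ge1/2$ on a fixed fraction of the interval $\{w>0\}$, so its length is $\lesssim\eps^2$. Shrinking $w$ is feasible, which gives
\begin{align*}
\sum_i\hat\zeta_iw(L_i)\le\#\{i:R_i\le\tau,\ w(R_i)>0\}\lesssim n\eps^2.
\end{align*}
As $w\ge(\hat\Phi-M_0)_+$, we may replace $\hat\Phi$ by $\Phi^*+h$ in the equation at a cost $\lesssim n\eps^2$. The summands are then smooth functions of $(b,h(L_i),h(R_i))$ with bounded derivatives. In their expansion the remainder is $\lesssim n\eps^2$, by Lemma~\ref{lem:pre}. The terms of order zero and one fluctuate by $\lesssim\sqrt n$, by Lemma~\ref{lem:emp}. Their means, multiplied by $b'$, are $0$ and $-nQ(e,(b',0))$.
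\end{proof}

\section{Averages of the error}

Let $M_r\psi(u)=(2r)^{-1}\int_{-r}^r\psi(u+s)ds$. This averaging almost commutes with $\mathcal L$. For $u\in\Omega_\rho$, small $r/\rho$ and $\psi$ of bounded variation,
\begin{align}\label{eq:comm}
|M_r\mathcal L\psi(u)-\mathcal LM_r\psi(u)|\lesssim\rho^{-2}\Big\{\sqrt r\Big(\sup_{|v-u|\le\rho/2}|\psi(v)|+\|\psi\|_2\Big)+\frac{\mathrm{TV}(\psi)}n\Big\}.
\end{align}
To see this, extend $k$ by zero. The difference is the average over $|s|\le r$ of
\begin{align*}
(\kappa(u+s)-\kappa(u))\psi(u+s)+\int\big(k(u+s,v+s)-k(u,v)\big)\big(\psi(u+s)-\psi(v+s)\big)dv.
\end{align*}
The increment of $\kappa$ is at most $Cr/\rho^2$. The shift multiplies $p^*$ by $1+O(r/\rho)$. So the increment of $k$ is at most $Cr/(\rho|u-v|)$, unless the shift crosses an edge of a polygon. That happens only for $v$ in a set of measure at most $Cr$, at distance at least $c\rho$ from $u$. On this set $k\le C/\rho$ and we use the Cauchy--Schwarz inequality. Finally, for $|v-u|\le1/n$ we bound the average of $|\psi(u+s)-\psi(v+s)|$ by $|v-u|\mathrm{TV}(\psi)/r$. This proves~\eqref{eq:comm}.

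\begin{lem}\label{lem:glob}
For some $c>0$, $|b|+\sup_J|\int_Jh|\le\eps n^{-c}$, the supremum being over all intervals.
\end{lem}

\begin{proof}
Let $\rho=n^{-c_0}$ with $c_0$ small, $r=\rho^5$ and $\eps'=\eps\rho^{-1/8}$. Put $h^\circ=h\one_{\Omega_{3\rho}}$. Following Stampacchia's truncation method, let $\psi$ be $M_rh^\circ$ truncated to $[-\eps',\eps']$. The function $M_r\psi$ is an integral of indicators of intervals of length $2r$. Lemma~\ref{lem:lin} with $H=H_0$ gives, for small enough $c_0$,
\begin{align*}
|Q(e,(b,M_r\psi))|\lesssim\rho^{-C}\eps^{7/3}\le\rho\,\eps^2.
\end{align*}
We make three replacements in the left-hand side.

First, replace $h$ by $h^\circ$. We have $\|h-h^\circ\|_1\lesssim\sqrt\rho\,\eps$, and the integral part of $\mathcal LM_r\psi$ is $\lesssim\eps'$. The supports of $h-h^\circ$ and $M_r\psi$ meet in a set of measure at most $Cr$, on which $\kappa\le C/\rho$. The cost is therefore $\lesssim\sqrt\rho\,\eps\eps'$.

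Second, move $M_r$ from $\psi$ to $h^\circ$. By~\eqref{eq:comm} and the regularity of $\chi$, this also costs $\lesssim\sqrt\rho\,\eps\eps'$.

Third, replace $M_rh^\circ$ by $\psi$. Truncation is non-decreasing and $1$-Lipschitz, and $k,\kappa\ge0$, so $Q_0(M_rh^\circ,\psi)\ge Q_0(\psi,\psi)$. The cross term is controlled by
\begin{align*}
\|M_rh^\circ-\psi\|_1\le\|h\|_2^2/\eps'\lesssim\eps\rho^{1/8}.
\end{align*}

Altogether, $Q((b,\psi),(b,\psi))\lesssim\eps^2\rho^{1/8}$. By~\eqref{eq:coer} and the last display, $|b|+\|M_rh^\circ\|_1\lesssim\eps\rho^{1/16}$. It remains to note that $|\int_J(h-M_rh^\circ)|\le\|h-h^\circ\|_1+C\sqrt r\|h\|_2$.
\end{proof}

From now on $r=\eps m^\nu$ and $d=\eps m^{2\nu}$, where $\nu$ is a large constant. The powers of $m$ hidden in $\lesssim$ do not depend on $\nu$.

\begin{lem}\label{lem:loc}
For large enough $\nu$, $|M_rh(t)|\le\eps m^{-2}$ whenever $|t-t_0|\le\rho_0$.
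\end{lem}

\begin{proof}
Let $\psi=M_rh$. We have $M_r\mathcal Lh(t)=Q_0(h,\one_{(t-r,t+r]})/2r$. Apply Lemma~\ref{lem:lin} with $H=H_1$ and $\rho=\rho_0$, then Lemma~\ref{lem:glob} and~\eqref{eq:comm}. This gives
\begin{align*}
|\mathcal L\psi(t)|\lesssim\eps m^{-\nu/2}\qquad\text{for }|t-t_0|\le2\rho_0.
\end{align*}
Let $t_1$ maximise $D|\psi|$, where $D(t)=(2\rho_0-|t-t_0|)_+$. Write $D=D(t_1)$ and assume by symmetry that $H=\psi(t_1)>0$. For $|v-t_1|\le\sigma D$ we have $\psi(v)\le H(1+2|v-t_1|/D)$, so this range contributes at least $-C\sigma H$ to $\mathcal L\psi(t_1)$. On the remaining range, integrate $k(t_1,\cdot)\psi$ by parts and use~\eqref{eq:k} and Lemma~\ref{lem:glob}. We obtain
\begin{align*}
\mathcal L\psi(t_1)\ge cH-C\sigma H-C\eps n^{-c}/(\sigma D).
\end{align*}
For small $\sigma$ it follows that $HD\lesssim\eps m^{-\nu/2}$.
\end{proof}

\section{The local expansion of the score}

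Let $I_n=\kappa(t_0)+\int_{\ell>d}k(t_0,v)dv$, where $\ell$ refers to the interval between $t_0$ and $v$. Near $t_0$ we have $k(t_0,v)=A/(\varphi^2|v-t_0|)+O(1)$, with $A=a(t_0,t_0)f^*(t_0)$ in Model F. Hence
\begin{align}\label{eq:In}
I_n\sim\frac{2A\log n}{3\varphi^2}\quad\text{if }A>0,\qquad I_n\to I\quad\text{if }A=0.
\end{align}
The next lemma removes the off-diagonal terms of all intervals with $\ell>d$.

\begin{lem}\label{lem:far}
Fix $\nu$ large enough, and then any $P$. Uniformly over intervals $J$ of length at most $\eps$ within distance $\eps m^P$ of $t_0$,
\begin{align*}
\sum_{x\in J,\ \ell>d}(\hat\xi-\xi^*)=-nI_n\int_Jh+O\big(1/(\eps m)\big).
\end{align*}
\end{lem}

\begin{proof}
Expansion~\eqref{eq:taylor} applies, and its terms $C|b|$ are negligible by Lemma~\ref{lem:glob}. Below we cut the range of $y$ into blocks of length about $H_1$.

The quadratic terms with $|y-t_0|\le3\rho_0$, and all those in $h(x)^2$, add up to $\lesssim1/d$. The remaining ones are $\lesssim\eps^{-1/2}$, by Lemmas~\ref{lem:emp} and~\ref{lem:pre} applied to $h^2$.

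The sum $\sum qh(x)$ has fluctuation $\lesssim1/d$. Its mean is $nI_n\int_Jh$ up to a power of $m$, because moving $t_0$ by $\eps m^P$ changes $I_n$ by at most $\eps$ times a power of $m$.

For $\sum qh(y)$, let $d_B$ be $d$ plus the distance from the block $B$ to $J$. The fluctuation is
\begin{align*}
\lesssim\sum_B\|h\|_B\big(\sqrt{n\eps H_1}\,d_B^{-3/2}+d_B^{-2}\big)\lesssim\eps^{-1}\sqrt{\eps/d}.
\end{align*}
The mean is $n\int_J\int j_u(v)h(v)\,dv\,du$, with $j_u=k(u,\cdot)\one_{\ell>d}$. The range $|v-t_0|>\rho_0$ contributes $O(\eps n^{-c})$ to the inner integral, by Lemma~\ref{lem:glob}. Let $j$ be the restriction of $j_u$ to $|v-t_0|\le\rho_0$. Then $\|j\|_1\le Cm$ and $\|j-M_rj\|_1\le Cr/d$. Lemmas~\ref{lem:sup} and~\ref{lem:loc} give
\begin{align*}
\Big|\int jh\Big|\le\Big|\int jM_rh\Big|+H_1\|j-M_rj\|_1\le C\eps/m.
\end{align*}
Since $n\eps^2=1/\eps$, the lemma follows.
\end{proof}

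Let $\delta=(nI_n\varphi^2)^{-1/3}$. It is of exact order $1/s_n$, so $\mu_n=o(\delta)$. We now pass to \emph{local units}. Time is $x=(t-t_0)/\delta$. The quantities $h$, $\ell$, $d$ and $w$ are divided by $\varphi\delta$, and the weights $\hat\xi$ and $\xi^*$ are multiplied by $\varphi\delta$. We keep the same symbols, so that $U(w)=\sum w(x)\hat\xi$ still holds. Define
\begin{align*}
\hat g(x)=\frac{\hat\Phi(t_0+\delta x)-\Phi^*(t_0)}{\varphi\delta}=x+h(x)+O(\delta x^2).
\end{align*}
Let $W_n$ vanish at $0$ and have increment $\sum_{x\in J,\ \ell>d}\xi^*$ over each interval $J$. Put $X_n(x)=W_n(x)+x^2/2$. On a bounded window, each observation contributes at most one jump to $W_n$, and the jumps are uniformly $o(1)$. The mean is $o(1)$ by~\eqref{eq:mean}, and the variance per unit length tends to $1$. The central limit theorem for empirical processes indexed by intervals~\cite[Section 2.11]{vw} shows that $X_n\to X$ in distribution, uniformly on compact sets.

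Lemma~\ref{lem:far} now reads
\begin{align}\label{eq:far}
\sum_{x\in J,\ \ell>d}\hat\xi=\int_JdW_n-\int_Jh+O\big((1+|J|)/m\big).
\end{align}
For $|x|$ up to any fixed power of $m$, the remaining intervals are sparse:
\begin{align}\label{eq:sparse}
\text{endpoints with }\ell\le d\text{ have intensity at most }Cm^{-1}\ell\,d\ell\,dx.
\end{align}
Indeed, the intensity is at most $C(a/I_n)\ell\,d\ell\,dx$. If $A>0$, then $I_n\ge cm$. If $A=0$, then $a(t_0,t_0\mid Z)=0$ almost surely, so $a\le1/m$ in this region. Put $\gamma=1/(4\nu+2)$. In local units $d\le m^{2\nu+1}$, so $d^\gamma\le\sqrt m$.

\begin{lem}\label{lem:tight}
For $|x|\le3\rho_0/\delta$ we have $|h(x)|\le O_{\mathbb P}(1)+|x|^\gamma$ uniformly. For each fixed $x_0$, uniformly over intervals $J\subset[-x_0,x_0]$,
\begin{align}\label{eq:local}
U(\one_J)=\int_JdX_n-\int_J\hat g+o_{\mathbb P}(1).
\end{align}
Expansion~\eqref{eq:local} also holds uniformly when $\hat\Phi$ is replaced, in $U$ and in $\hat g$, by a non-decreasing function that agrees with it outside the window.
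\end{lem}

\begin{proof}
Suppose that the supremum of $|h(x)|-|x|^\gamma$ is large. Let $x_1$ attain it up to $1$, with $h(x_1)>0$ say. Let $H$ be the power of two such that $H\le h(x_1)<2H$. Lemma~\ref{lem:sup} gives $H\le m^5$. By the choice of $x_1$,
\begin{align*}
|x_1|\le(2H)^{1/\gamma},\qquad|h(y)|\le h(x_1)+1+|y-x_1|^\gamma.
\end{align*}
Take $w$ as in~\eqref{eq:w}, in local units, with $\eta=H/8$. Its support lies in $[x_1-H,x_1+H]$. On the support $|h|\le3H$, and $h\ge H/2$ except on one cell of length $o(1)$. Hence $\int wh\ge cH^3$.

Cover $\{|x|\le(2H)^{1/\gamma}+H\}$ by at most $CH^{1/\gamma}$ deterministic windows of length $4H$, in such a way that one of them contains the support. For a window $V$ define
\begin{align*}
N_1=\#\{x\in V:\ell\le20H\},\quad N_2=\sum_{x\in V,\ 20H<\ell\le d}\frac{H+\ell^\gamma}{\ell^2},\quad N_3=\sup_{J\subset V}\Big|\sum_{x\in J,\ \ell>20H}\xi^*\Big|.
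\end{align*}
Each observation counted in $N_1$ contributes at most $1$ to $U(w)$. If $x$ is in the support and $20H<\ell\le d$, then $|\Delta h|\le\ell/2$ and $|\hat\xi-\xi^*|\le C(H+\ell^\gamma)/\ell^2$. Together with~\eqref{eq:far}, the inequality $U(w)\ge0$ forces
\begin{align}\label{eq:bad}
N_1+H(N_2+N_3)\ge cH^3
\end{align}
for one of the windows.

By~\eqref{eq:sparse}, $N_1$ and $N_2$ are sums of independent bounded non-negative terms, with means at most $CH^3/m$ and $CH^2/\sqrt m$. Rosenthal's inequality gives
\begin{align*}
\|N_1\|_p\le C_p(1+H^3/m),\qquad\|N_2\|_p\le C_p(1+H^2/\sqrt m).
\end{align*}
The summands of $N_3$ are bounded, their total variance is at most $CH$, and their mean is negligible by~\eqref{eq:mean}. Treat left and right endpoints separately. Symmetrisation and the inequalities of L\'evy and Rosenthal give $\|N_3\|_p\le C_p\sqrt H$. Since $m\ge H^{1/5}$, the event~\eqref{eq:bad} has probability at most $C_pH^{-p/10}$ for each window. For large $p$, the sum over all windows and all powers of two $H\ge H'$ is at most $C/H'$. This proves the first statement.

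By~\eqref{eq:sparse}, with probability tending to one no endpoint in $[-x_0,x_0]$ has $\ell\le m^{1/4}$. For $m^{1/4}<\ell\le d$, the first statement gives $|\hat\xi-\xi^*|\le O_{\mathbb P}(1)\ell^{\gamma-2}$, and these terms add up to $O_{\mathbb P}(m^{-1/2})$. The corresponding partial sums of $\xi^*$ are uniformly $o_{\mathbb P}(1)$, because their total variance is $O(\log m/m)$. Now~\eqref{eq:far} gives~\eqref{eq:local}.

A monotone modification inside the window keeps $h$ and its variation there of order $O_{\mathbb P}(1)$. It does not affect the other endpoints $y$, which all lie outside. The same bounds therefore apply to it.
\end{proof}

\section{Proof of Theorems~\ref{th:cox} and~\ref{th:gw}}\label{sec:final}

Write $\hat g$ for the free estimator and $\hat g^0$ for the constrained one. By Lemma~\ref{lem:tight} and Helly's theorem, both are tight in $L^1_{\mathrm{loc}}$. Take any subsequence along which they converge jointly with $X_n$. By Skorokhod's representation we may assume that the convergence is almost sure, and that the remainders in~\eqref{eq:local} tend to zero for every integer $x_0$. The limits $\bar g$ and $\bar g^0$ are non-decreasing and tend to $\pm\infty$ at $\pm\infty$.

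\medskip\noindent\textsc{Proof of 1.\ and 2.}
Put $Y(x)=X(x)-\int_0^x\bar g$. Let $x_1$ be a point of increase of $\bar g$ and let $x_2$ be arbitrary. Let $w_1$ rise from $0$ to $1$ proportionally to $\hat g$, between two cuts close to $x_1-\eta$ and $x_1+\eta$. Let $w_2$ be the interpolant of $\one_{[x_2,\infty)}$. A small positive multiple of $w_2-w_1$ is a feasible perturbation, so $U(w_2-w_1)\le0$. By~\eqref{eq:local},
\begin{align*}
\min_{|x-x_1|\le\eta}Y(x)\le Y(x_2).
\end{align*}
Letting $\eta\to0$ shows that every point of increase of $\bar g$ minimises $Y$. Thus $\int_0^x\bar g+\min Y$ is a convex minorant of $X$ that touches $X$ wherever its slope increases. It is therefore the greatest one, and $\bar g=g$.

Almost surely $g$ is continuous at $0$, and $g(0)$ is distributed as $4^{1/3}\mathbb C$~\cite{gw}. Hence $\hat g(0)\to4^{1/3}\mathbb C$ in distribution, that is,
\begin{align*}
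\Big(\frac{nI_n}{4\varphi}\Big)^{1/3}\big(\hat\Phi(t_0)-\Phi^*(t_0)\big)\to\mathbb C.
\end{align*}
Inserting~\eqref{eq:In} gives statements 1.\ and 2.\ of both theorems.

\medskip\noindent\textsc{Proof of 3.}
We have $\hat g^0(0)=0$, and the perturbations above remain feasible if they are supported on one side of $0$. So $X-\int_0^x\bar g^0$ attains its minimum over $[0,\infty)$ at each positive point of increase of $\bar g^0$, and also at $0$ if $\bar g^0(0+)>0$. On this half-line, $\bar g^0$ is therefore the slope of the greatest non-decreasing convex minorant of $X$. The other half-line is symmetric, and $\bar g^0=g^0$.

Choose an integer $x_0$ so large that $g=g^0$ beyond two common points of increase lying in $(-x_0,0)$ and $(0,x_0)$, and $g(-x_0)<0<g(x_0)$. Almost surely $\pm x_0$ are continuity points of $g$. Set
\begin{align*}
\mathcal J(\psi)=\int_{-x_0}^{x_0}\psi\,dX-\frac12\int_{-x_0}^{x_0}\psi^2.
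\end{align*}
Suppose that either estimator is modified monotonically in this window, with $\beta$ unchanged. Integrating~\eqref{eq:local} along the segment between the two functions shows that the change in log-likelihood converges to the change in $\mathcal J$ between their limits.

Let $x_-$ and $x_+$ be the cuts nearest to $-x_0$ and $x_0$. Between them, replace $\hat g$ by the interpolant of $\hat g^0$ truncated to $[\hat g(x_-),\hat g(x_+)]$. The result is monotone, satisfies the constraint and converges to $g^0$. Its likelihood is at most the constrained maximum, so
\begin{align*}
\limsup\mathrm{LR}_n\le2\big(\mathcal J(g)-\mathcal J(g^0)\big).
\end{align*}
Inserting $\hat g$ into $\hat g^0$ in the same way produces a competitor for the free problem. This gives the opposite inequality for the lower limit.

Finally, integrate $\int g\,(dX-g\,dx)$ and $\int g^0(dX-g^0dx)$ by parts over the window, the second one separately on each side of $0$. Each minorant touches $X$ at its points of increase, so only the boundary terms at $\pm x_0$ remain, and these are the same for $g$ and $g^0$. Consequently
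\begin{align*}
2\big(\mathcal J(g)-\mathcal J(g^0)\big)=\int\big(g^2-(g^0)^2\big)=\mathbb D.
\end{align*}
The limit does not depend on the subsequence, and statement 3.\ of both theorems follows.\hfill$\square$

\end{document}
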